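\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}

\title{Global Optimality of a Noisy Gradient Method for Non-convex Distributed Resource Allocation:\\ Escaping Local Minima in Polynomial Time}
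\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the allocation of a fixed number of resources among $m$ agents whose private costs are smooth and non-convex, but strongly convex at large distances. Adding white noise to Laplacian-weighted Gradient Descent removes strict saddle points in polynomial time, but it can take exponential time to leave a local minimum. We show that a different noise removes this obstacle. It is built from differences of uniform random variables with shrinking range, and it is drawn without looking at the costs. Once $m$ exceeds a polynomial in $1/\epsilon$, the expected cost of the last iterate is within $\epsilon$ per agent of the \emph{global} optimum after a number of iterations that is polynomial in $1/\epsilon$ and independent of $m$. All iterates are feasible, and the network may be directed and adversarially time-varying. No agent evaluates its cost, solves a local problem, or stores past gradients. A variant reaches a total optimality gap that is bounded independently of $m$.
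\end{abstract}

\section{Introduction}
In economic dispatch, bandwidth sharing and task assignment, a group of agents must divide a fixed supply at the least total cost, using local communication only \cite{survey}. With $m$ agents and $n$ resources, the problem is
\begin{equation}\label{eq:P}
\min_{\bt\in(\R^n)^m}\ F(\bt)\triangleq\sum_{i=1}^m f_i(\bt_i)
\qquad\text{subject to}\qquad \sum_{i=1}^m\bt_i=\mathbf r .
\end{equation}
The smooth cost $f_i$ belongs to agent $i$ and need not be convex.

A classical method for \eqref{eq:P} is \textbf{Laplacian-weighted Gradient Descent (LGD)} \cite{ho,xiao},
\begin{equation}\label{eq:LGD}
\bt^{k+1}=\bt^k-\alpha(\mathbf L\otimes\mathbf I_n)\nabla F(\bt^k),
\end{equation}
where $\mathbf L$ is a graph Laplacian. Agents report their marginal costs, or prices, and resource flows towards lower prices. Every iterate is feasible, and the only state of an agent is its allocation.

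For non-convex costs, Qin and Pu \cite{qinpu} add white Gaussian noise to \eqref{eq:LGD}. Building on the centralized theory \cite{jin}, they prove that the resulting \textbf{Noisy LGD (NLGD)} visits an approximate second-order stationary point. Such a point may still waste a constant amount at every agent. White noise also leaves local minima, but the general guarantees are exponential in the inverse temperature, and hence in the inverse accuracy \cite{hks,raginsky}; see \cite{naldi,km} for recent developments. For identical scalar costs, the logarithmic Sobolev inequality of \cite{menzotto} removes the dependence on $m$, but not the dependence on temperature.

Two other approaches to global optimality are relevant. The first uses the Shapley--Folkman theorem, which bounds the duality gap of \eqref{eq:P} independently of $m$ \cite{aubin}. The algorithms in \cite{udell,wang,bonnans,dubois} exploit this fact by solving global subproblems and combining their solutions. The second approach smooths the objective and then reduces the smoothing gradually. Its guarantees require structural conditions that tie the smoothed minimizers to the true one \cite{tan,hazan,vardhan,yi}.

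We ask whether noise alone can make \eqref{eq:LGD} a polynomial-time global method, and we find that it can. The starting point is the identity
\begin{equation}\label{eq:secant}
S_w(x)\triangleq\E\,g'(x+wU)=\frac{g(x+w)-g(x-w)}{2w},\qquad U\sim\mathrm{Unif}[-1,1].
\end{equation}
On average, a gradient step taken at a uniformly displaced point compares the \emph{values} of $g$ at the two ends of the window $[x-w,x+w]$. If one end reaches a global minimizer, that end is the lower one, and the step pushes it outwards. A slowly shrinking window therefore keeps the minimizer inside, however high the barriers are. To use this in \eqref{eq:P}, we must deal with near-ties between wells, and with a market price that is set by other non-convex agents who keep moving.

Our contributions are as follows.
\begin{itemize}
\item We prove that gradient descent with a cost-independent additive noise minimizes a univariate function globally in polynomial time, and that it tolerates arbitrary small disturbances (Proposition~\ref{pro:scalar}).
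\item We prove that \textbf{LGD} with this noise and a few averaging rounds per step reaches the global optimum of \eqref{eq:P} up to $\epsilon$ per agent in large networks (Theorem~\ref{the:main}). The iteration count is polynomial in $1/\epsilon$ and independent of $m$, whereas the noise of \cite{qinpu} needs exponential time (Proposition~\ref{pro:white}).
\item We give a variant whose total gap is bounded independently of $m$, like the Shapley--Folkman bound (Theorem~\ref{the:single}).
\end{itemize}

To our knowledge, even the univariate statement is new. The closest work is by Ar{\i}kan, Burachik and Kaya \cite{arikan}. They follow the zeros of $S_w$ by a differential equation and prove global optimality for quartic polynomials. Achour \cite{achour} brackets a univariate global minimizer using two stored endpoints and their function values. Differenced noise was related to smoothing in \cite{orvieto}. We also borrow random tie-breaking \cite{udell}, updates by a random fraction of the agents \cite{bonnans}, and search along random lines \cite{zabinsky}.

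Section~\ref{sec:ass} gives the assumptions and supporting results, and Section~\ref{sec:main} states the algorithm and its guarantees. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:ex} gives examples.

\subsection{Notation}
The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\bm 1$ is the all-ones vector, and $\bP=\mathbf I_m-\frac1m\bm1\bm1^\top$. The mean of the entries of $\bx\in\R^m$ is $\bar x$. A global minimizer of \eqref{eq:P} is denoted by $\bt^\star$, and $\Delta(\bt)=F(\bt)-F(\bt^\star)$. The letter $C$ denotes a universal constant that may change between occurrences.

\section{Assumptions and Supporting Results}\label{sec:ass}
\subsection{Assumptions}
\begin{assumption}[Lipschitz gradient]\label{ass:lip}
Each $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Convexity at a distance]\label{ass:far}
There are $\mu,D>0$ such that, for every $i$,
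\[
(\nabla f_i(\by)-\nabla f_i(\bz))^\top(\by-\bz)\ge\mu\|\by-\bz\|^2
\qquad\text{whenever }\|\by-\bz\|\ge D .
\]
We write $\kappa=L/\mu\ge1$.
\end{assumption}

\begin{remark}
Assumption~\ref{ass:far} is a quantitative form of coercivity that is standard for Langevin dynamics \cite{eberle}. In particular, $\bt^\star$ exists. It allows any number of local minima, with barriers of order $LD^2$. We need no Lipschitz Hessian and no strict saddle property.
\end{remark}

\begin{assumption}[Network]\label{ass:net}
A communication round multiplies the vector of the agents' messages by a doubly stochastic matrix supported on the current directed graph. There is $\chi\ge1$ such that every product $\mathbf A$ of $\tau$ consecutive matrices satisfies $\|\mathbf A-\frac1m\bm1\bm1^\top\|\le2e^{-\tau/\chi}$.
\end{assumption}

\begin{remark}
On a fixed connected undirected graph, the matrix $\mathbf I_m-\mathbf L/\|\mathbf L\|$ qualifies, with $\chi$ the ratio of the largest to the smallest positive eigenvalue of $\mathbf L$. For switching directed graphs, see \cite{nedic}.
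\end{remark}

\subsection{White Noise}
On the complete graph with $\mathbf L=\bP$ and $n=1$, the method of \cite{qinpu} is
\begin{equation}\label{eq:white}
\bt^{k+1}=\bt^k-\alpha\bP(\nabla F(\bt^k)+\mathbf n^k),\qquad
\mathbf n^k\sim\mathcal N(\bm0,\sigma^2\mathbf I_m)\ \text{independent}.
\end{equation}
The next result is a form of the familiar Arrhenius obstruction. It serves as our baseline.

\begin{proposition}\label{pro:white}
For every even $m$, there is an instance with $n=1$, $L=1$, $\mu=1/2$, $D=12$ and a feasible $\bt^0$ with the following property. For all $\alpha\in(0,1)$, $\sigma>0$ and $\delta\in(0,1]$, if \eqref{eq:white} satisfies $\E\Delta(\bt^K)\le\delta m$, then $K\ge e^{1/(56\delta)}/(3m)$.
\end{proposition}

\subsection{Regret and Secant Prices}
From now on we measure allocations in units of $D$ and costs in units of $LD^2$. That is, we replace $f_i(\cdot)$ by $f_i(D\,\cdot)/(LD^2)$, so that $L=D=1$ and $\mu=1/\kappa$.

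\begin{definition}
Let $\cF_n(\kappa)$ be the class of functions on $\R^n$ that satisfy Assumptions~\ref{ass:lip} and~\ref{ass:far} in these units. The \emph{regret} of $g\in\cF_n(\kappa)$ is $R(g)=g(\bm0)-\min g$. For a unit vector $\bv$, let $g_{\bv}(y)=g(y\bv)$.
\end{definition}

The class is invariant under translations and under adding affine functions, and $g_{\bv}\in\cF_1(\kappa)$. For $0<\epsilon\le1/\kappa$, define
\begin{equation}\label{eq:omega}
\omega=\frac1{2n}\Big(\frac\epsilon3\Big)^{(n-1)/2}.
\end{equation}

\begin{proposition}\label{pro:regret}
Let $g\in\cF_n(\kappa)$ have a global minimizer $\by^\star$. Then:
\begin{enumerate}
\item[i)] $\|\nabla g(\bm0)\|^2\le2R(g)\le\|\by^\star\|^2\le1+2\kappa R(g)$;
\item[ii)] if $\bv$ is uniform on the unit sphere, then $\E R(g_{\bv})\ge\omega(R(g)-\epsilon)$.
\end{enumerate}
\end{proposition}

For $g\in\cF_1(\kappa)$, let $Y(u)$ be the smallest global minimizer of $g(y)-uy$. This is the best response to the price $u$. It is used only in the analysis, where it acts as a barrier for the ends of the window.

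\begin{proposition}\label{pro:barrier}
Let $g\in\cF_1(\kappa)$ have a global minimizer $y^\star$, and let $S_w$ be as in \eqref{eq:secant}. Then:
\begin{enumerate}
\item[i)] $S_w$ is $1$-Lipschitz, and $S_w'\ge1/\kappa$ if $w\ge1/2$;
\item[ii)] $Y$ is nondecreasing, and $|Y(u)-y^\star|\le1$ if $|u|\le1/\kappa$;
\item[iii)] $S_w(Y(u)-w)\le u\le S_w(Y(u)+w)$ for all $u\in\R$ and $w>0$.
\end{enumerate}
\end{proposition}

\section{Main Results}\label{sec:main}
We call the proposed method \textbf{Uniformly perturbed LGD (ULGD)}. It runs in \emph{sweeps} of $T$ iterations. During a sweep, all agents trade one bundle of resources $\bv$, and a small random set $\cH$ of agents adds noise to its reported prices. Within a sweep, we number the iterations from $0$.

\begin{algorithm}[h]
\caption{Uniformly Perturbed Laplacian Gradient Descent (ULGD)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Feasible $\bt^0$ and parameters $\alpha,\gamma,T,q_0,\tau$
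\FOR{each sweep}
\STATE From a shared seed, draw a uniform unit vector $\bv$ (take $\bv=1$ if $n=1$) and, independently, a uniform set $\cH$ of $\lceil q_0m\rceil$ agents
\FOR{$k=0,\dots,T-1$, at every agent $i$}
\STATE Report $\pi_i=\bv^\top\nabla f_i(\bt_i)+\nu_i^k$, with $\nu_i^k$ from \eqref{eq:noise}
\STATE Average the reports for $\tau$ communication rounds, obtaining $\hat\pi_i$
\STATE Set $\bt_i\leftarrow\bt_i-\alpha(\pi_i-\hat\pi_i)\bv$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\bW_k$ be the identity minus the product of the $\tau$ matrices used in iteration $k$. It is the Laplacian of a weight-balanced graph, so $\bW_k\bm1=\bm0$ and $\bm1^\top\bW_k=\bm0^\top$. For a single resource, the aggregate form of the update is
\begin{equation}\label{eq:ULGD}
\bt^{k+1}=\bt^k-\alpha\bW_k\big(\nabla F(\bt^k)+\bm\nu^k\big).
\end{equation}
On a fixed undirected network, this is \textbf{NLGD} on the $\tau$-hop graph, with a constant step size and a different noise law.

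\begin{assumption}[Random perturbation]\label{ass:noise}
In each sweep, every $i\in\cH$ privately draws independent variables $c_i\sim\mathrm{Unif}[-\gamma,\gamma]$ and $U_i^1,\dots,U_i^T\sim\mathrm{Unif}[-1,1]$, and sets
\begin{equation}\label{eq:noise}
a_i^0=0,\qquad a_i^k=\Big(1-\frac kT\Big)U_i^k\quad(1\le k\le T),\qquad
\nu_i^k=c_i-\frac{a_i^{k+1}-a_i^k}{\alpha}.
\end{equation}
For $i\notin\cH$, we set $c_i=a_i^k=\nu_i^k=0$. The draws of a sweep are independent of everything that precedes it. The communication matrices may depend arbitrarily on the draws of the current and earlier sweeps.
\end{assumption}

The differences in \eqref{eq:noise} telescope, so their cumulative effect is a uniform displacement $a_i^k$ of shrinking width. The small constant $c_i$ breaks ties. Given $0<\gamma\le1/(4\kappa)$, we choose
\begin{equation}\label{eq:par}
h=\frac{\gamma^2}{48\kappa},\quad
B=4\Big\lceil\frac{1920\kappa^2}{\gamma^4}\Big\rceil,\quad
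N=\Big\lceil\frac{32}{\gamma^4}\ln\frac{12\kappa^2B}{\gamma}\Big\rceil,\quad
T=BN,\quad \alpha=\frac hN .
\end{equation}
Thus $T=O(\kappa^2\gamma^{-8}\ln(1/\gamma))$. We first describe the effect of one sweep on one variable.

\begin{proposition}\label{pro:scalar}
Let $g\in\cF_1(\kappa)$, let the parameters satisfy \eqref{eq:par}, and let $c$ and $a^k$ be drawn as for an agent in $\cH$. Suppose that $x^0=0$ and
\begin{equation}\label{eq:scalar}
x^{k+1}=x^k-\alpha\big(g'(x^k+a^k)+c+\eta^k\big),\qquad 0\le k<T,
\end{equation}
where the disturbances $\eta^k$ may depend arbitrarily on the noise. Then, with $\eta_{\max}=\max_k|\eta^k|$,
\[
\E\,g(x^T)-\min g\ \le\ 8\gamma+\gamma R(g)+100\kappa^2\gamma^{-4}\,\E\,\eta_{\max}^2 .
\]
\end{proposition}

\begin{remark}\label{rem:gd}
If $\eta^k=0$, then $y^k=x^k+a^k$ satisfies $y^{k+1}=y^k-\alpha(g'(y^k)+\nu^k)$ and $y^T=x^T$. Hence one fixed noise law makes ordinary gradient descent a global method on all of $\cF_1(\kappa)$.
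\end{remark}

Our main theorem carries this guarantee over to the coupled problem.

\begin{theorem}\label{the:main}
There is a universal constant $c_0>0$ with the following property. Let Assumptions~\ref{ass:lip}, \ref{ass:far}, \ref{ass:net} and~\ref{ass:noise} hold, and let $0<\epsilon\le1/\kappa$. With $\omega$ from \eqref{eq:omega} and $\alpha,T$ from \eqref{eq:par}, set
\[
\gamma=\frac{\omega\epsilon}{18},\qquad
q_0=\frac{c_0\gamma^6}{\kappa^3},\qquad
\tau=\Big\lceil\chi\ln\frac{6\sqrt T}{q_0\alpha}\Big\rceil .
\]
If $m\ge1/q_0$ and $\bt^0$ is feasible, then every iterate of Algorithm~\ref{alg} is feasible, and after any number $J$ of sweeps,
\begin{equation}\label{eq:main}
\E\Delta(\bt^{JT})\le\Big(1-\frac{q_0\omega}2\Big)^J\Delta(\bt^0)+2\epsilon m .
\end{equation}
\end{theorem}

Let $\delta_0=\Delta(\bt^0)/m$ be the initial gap per agent. For one resource and $m\ge C\kappa^3\epsilon^{-6}$, the expected gap per agent is at most $3\epsilon$ after
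\[
O\big(\kappa^5\epsilon^{-14}\ln(2/\epsilon)\ln(2+\delta_0/\epsilon)\big)
\]
iterations. It remains so at the end of every later sweep. An iteration costs one derivative per agent and $O(\chi\ln(2/\epsilon))$ rounds of scalar messages. The bounds remain polynomial for each fixed $n$. Since $\Delta\ge0$, Markov's inequality turns them into probability bounds.

\begin{remark}
We have not optimized the exponents. They grow linearly with $n$, as does the complexity of globally minimizing a single smooth function \cite{ny}.
\end{remark}

The lower bound on $m$ can be almost removed by using rank-one weights. In each sweep, draw one agent $i$ uniformly, together with $\bv$ and that agent's noise $\nu^k$. Define $\mathbf u\in\R^m$ by $u_i=1$ and $u_j=-1/(m-1)$ for $j\ne i$. With $\mathbf d=\mathbf u\otimes\bv$, iterate
\begin{equation}\label{eq:single}
\bt^{k+1}=\bt^k-\alpha\,\mathbf d\,\big(\tfrac12\mathbf d^\top\nabla F(\bt^k)+\nu^k\big).
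\end{equation}
On a fixed network, the scalar in parentheses can be computed along a spanning tree.

\begin{theorem}\label{the:single}
Let Assumptions~\ref{ass:lip} and~\ref{ass:far} hold, let $m\ge4\kappa+1$, and let $0<\epsilon\le1/(4\kappa)$. Set $\gamma=\omega\epsilon/18$, and use \eqref{eq:par} with $4\kappa$ in place of $\kappa$. If $\bt^0$ is feasible, then every iterate of \eqref{eq:single} is feasible, and
\[
\E\Delta(\bt^{JT})\le\Big(1-\frac{\omega}{4m}\Big)^J\Delta(\bt^0)+8\epsilon m+6\kappa .
\]
\end{theorem}

For fixed $n$, the choice $\epsilon=1/m$ gives an expected \emph{total} gap of $O(\kappa LD^2)$, in the original units, after a number of iterations polynomial in $m$ and $\ln(2+\delta_0)$.

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Proposition~\ref{pro:white}}
\begin{proof}
Let $f(0)=0$, and let $f'(y)$ equal $y$ for $y\le1$, $2-y$ for $1\le y\le4$, and $y-6$ for $y\ge4$. For $y\ge z$, we have $f'(y)-f'(z)\ge y-z-6$, which gives the stated constants. Moreover, $f(6)=-3$, and checking the three pieces gives $f(y)+3\ge(y-6)^2/14$.

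Give half of the agents the cost $f(y)$ and the others $f(-y)$. Take $\mathbf r=0$ and $\bt^0=\bm0$. Then $\theta_i^\star=\pm6$ and $\Delta(\bt)\ge\|\bt-\bt^\star\|^2/14$.

Define the increasing sequence $v_0=0$, $v_{k+1}=(1-\alpha)^2v_k+\alpha^2\sigma^2$. For a random point $X$ of the feasible subspace with differential entropy $\mathsf h(X)$, let $\mathsf N(X)=e^{2\mathsf h(X)/(m-1)}/(2\pi e)$, with $\mathsf N=0$ for constants. We use two standard facts \cite{cover}: $\mathsf N$ is superadditive on independent sums, and $\E\|X-\bt^\star\|^2\ge(m-1)\mathsf N(X)$.

The map $\bt\mapsto\bt-\alpha\bP\nabla F(\bt)$ is bi-Lipschitz on this subspace, with lower constant $1-\alpha$. It therefore multiplies $\mathsf N$ by at least $(1-\alpha)^2$. By induction, $\mathsf N(\bt^K)\ge v_K$. Hence $\delta m\ge(m-1)v_K/14$, and so $v_K\le28\delta$.

Until they leave $[-1,1]^m$, the iterates agree with a centered Gaussian autoregression whose coordinates have variance at most $v_K$. The probability of leaving by time $K$ is thus at most $2mKe^{-1/(56\delta)}$. Inside the cube, $\Delta\ge3m$, so this probability must be at least $2/3$.
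\end{proof}

\subsection{Proof of Proposition~\ref{pro:regret}}
\begin{proof}
Write $R=R(g)$ and $d=\|\by^\star\|$. The first two inequalities in i) follow from the descent lemma at $\bm0$ and at $\by^\star$. On the ray from $\by^\star$ through $\bm0$, the derivative of $g$ at distance $s\ge1$ is at least $s/\kappa$. If $d>1$, integrating from $1$ to $d$ gives $R\ge(d^2-1)/(2\kappa)$. This proves i).

For ii), we may assume that $R\ge\epsilon$ and $n\ge2$. Put $s=\sqrt R/d$. By i),
\[
\frac12\ge s^2\ge\frac{\epsilon}{1+2\kappa\epsilon}\ge\frac\epsilon3 .
\]
If the line $\R\bv$ passes within distance $\sqrt R$ of $\by^\star$, then $R(g_{\bv})\ge R/2$. Such directions form two spherical caps, each of which projects onto an $(n-1)$-ball of radius $s$. Let $b_n$ be the volume of the unit $n$-ball. Since $b_n\le2b_{n-1}$, the caps have probability at least $2b_{n-1}s^{n-1}/(nb_n)\ge s^{n-1}/n$. Thus $\E R(g_{\bv})\ge\omega R$.
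\end{proof}

\subsection{Proof of Proposition~\ref{pro:barrier}}
\begin{proof}
Part i) follows from $S_w'(x)=(g'(x+w)-g'(x-w))/(2w)$. Adding the optimality inequalities for $Y(u)$ and $Y(u')$ gives $(u'-u)(Y(u')-Y(u))\ge0$. Since $g'(Y(u))=u$ and $g'(y^\star)=0$, the inequality $|Y(u)-y^\star|>1$ would imply $|u|>1/\kappa$. This proves ii). For iii), compare the value of $g(y)-uy$ at $Y(u)$ with its values at $Y(u)\pm2w$.
\end{proof}

\subsection{Proof of Proposition~\ref{pro:scalar}}
Let $t=\alpha T=hB$ be the duration of a sweep. By \eqref{eq:par},
\begin{equation}\label{eq:t}
160\kappa\gamma^{-2}\le t\le161\kappa\gamma^{-2}.
\end{equation}
Lemma~\ref{lem:confine} keeps the iterates in a bounded region. Lemma~\ref{lem:bracket} then traps the last iterate between two best responses. Both hold pathwise.

We shall use the following decomposition twice. Since $|g'(x+a)-S_{1/2}(x)|\le|a|+1/4$, Proposition~\ref{pro:barrier}~i) gives, for all $x,a,z$,
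\begin{equation}\label{eq:lin}
g'(x+a)=g'(z)+\varsigma(x-z)+\rho,\qquad
\varsigma\in[1/\kappa,1],\quad|\rho|\le|a|+\tfrac12 .
\end{equation}

\begin{lemma}\label{lem:confine}
The iterates \eqref{eq:scalar} satisfy $|x^k-y^\star|\le e^{-\alpha k/\kappa}|y^\star|+\kappa(2+\eta_{\max})$.
\end{lemma}
\begin{proof}
Apply \eqref{eq:lin} with $z=y^\star$. As $|a^k|\le1$ and $|c|\le1/2$,
\[
|x^{k+1}-y^\star|\le(1-\alpha/\kappa)|x^k-y^\star|+\alpha(2+\eta_{\max}).
\]
Iterating this inequality proves the claim.
\end{proof}

Split the sweep into $B$ blocks, where block $j$ consists of the indices $jN\le k<(j+1)N$. Put $\beta=e^{-t/(4\kappa)}|y^\star|$. Let $\mathcal G$ be the event that $\beta\le1$, that $\eta_{\max}\le\gamma^2/4$, and that
\begin{equation}\label{eq:disc}
\Big|\frac1N\sum_{k=jN}^{(j+1)N-1}\varphi(U^k)-\frac12\int_{-1}^1\varphi\Big|\le\frac{\gamma^2}4
\end{equation}
for every $B/4\le j<B$ and every $1$-Lipschitz function $\varphi$. Define
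\[
y^-=Y(-c-\gamma^2),\qquad y^+=Y(-c+\gamma^2).
\]
Since $|c|+\gamma^2\le2\gamma\le1/\kappa$, both points lie within distance $1$ of $y^\star$.

\begin{lemma}\label{lem:bracket}
On $\mathcal G$, we have $y^-\le x^T\le y^+$.
\end{lemma}
\begin{proof}
For $k\ge T/4$, Lemma~\ref{lem:confine} gives $|x^k-y^\star|\le4\kappa$, and hence $|x^{k+1}-x^k|\le6\kappa\alpha$. Let $X_j=x^{jN}$ and $w_j=1-j/B$. Within a block $j\ge B/4$,
\[
|x^k+a^k-(X_j+w_jU^k)|\le6\kappa h+1/B\le\gamma^2/4 .
\]
Applying \eqref{eq:disc} to $\varphi(u)=g'(X_j+w_ju)$ yields
\[
X_{j+1}=X_j-h\big(S_{w_j}(X_j)+c+\rho_j\big),\qquad|\rho_j|\le3\gamma^2/4 .
\]

Let $Z_j=y^--(X_j+w_j)$ be the amount by which the right end of the window falls short of $y^-$. We have $w_j-w_{j+1}=h/t\le h\gamma^2/8$. Proposition~\ref{pro:barrier}~iii) gives $c\le-S_{w_j}(y^--w_j)-\gamma^2$, where $y^--w_j=X_j+Z_j$. Therefore,
\begin{equation}\label{eq:Z}
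Z_{j+1}\le Z_j+h\big(S_{w_j}(X_j)-S_{w_j}(X_j+Z_j)\big)-h\gamma^2/8 .
\end{equation}
If $Z_j\le0$, then the Lipschitz bound on $S_{w_j}$ gives $Z_{j+1}\le(1-h)Z_j\le0$. This step holds for every width and uses no convexity.

If $Z_j>0$ and $j<B/2$, then $S_{w_j}$ is increasing, and \eqref{eq:Z} gives $Z_{j+1}\le Z_j-h\gamma^2/8$. Now $Z_{B/4}\le5\kappa$, while $(B/4)h\gamma^2/8=t\gamma^2/32\ge5\kappa$ by \eqref{eq:t}. Hence $Z_{B/2}\le0$, and consequently $Z_B\le0$.

Since $w_B=0$, this means that $x^T\ge y^-$. The same argument for $X_j-w_j-y^+$, with the other inequality in Proposition~\ref{pro:barrier}~iii), gives $x^T\le y^+$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:scalar}]
Let $\ell=y^+-y^-\in[0,2]$. By Proposition~\ref{pro:barrier}~ii),
\[
\E\ell=\frac1{2\gamma}\Big(\int_{\gamma-\gamma^2}^{\gamma+\gamma^2}Y-\int_{-\gamma-\gamma^2}^{-\gamma+\gamma^2}Y\Big)\le2\gamma .
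\]
Optimality of $y^-$ gives $g(y^-)-\min g\le2\gamma$ and $|g'(y^-)|\le2\gamma$. On $\mathcal G$, Lemma~\ref{lem:bracket} therefore implies
\[
g(x^T)-\min g\le2\gamma+2\gamma\ell+\ell^2/2\le2\gamma+2\ell .
\]
Thus $\mathcal G$ contributes at most $6\gamma$ to the expectation.

The empirical distribution function of $N$ independent samples is within $s$ of the true one, uniformly, except with probability $2e^{-2Ns^2}$ \cite{massart}. Integration by parts bounds the left side of \eqref{eq:disc} by twice this uniform distance. Hence \eqref{eq:disc} fails with probability at most $2Be^{-N\gamma^4/32}\le\gamma/(6\kappa^2)$. Together with Markov's inequality, this gives
\[
\mathbb P[\mathcal G^c]\le\beta^2+16\gamma^{-4}\E\eta_{\max}^2+\gamma/(6\kappa^2).
\]
On every outcome, Lemma~\ref{lem:confine} gives
\[
g(x^T)-\min g\le\tfrac12|x^T-y^\star|^2\le\tfrac32\big(\beta^2+4\kappa^2+\kappa^2\eta_{\max}^2\big).
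\]
So $\mathcal G^c$ contributes at most $8\kappa^2\beta^2+100\kappa^2\gamma^{-4}\E\eta_{\max}^2+\gamma$. Finally, \eqref{eq:t} and Proposition~\ref{pro:regret}~i) give
\[
8\kappa^2\beta^2\le16\kappa^3e^{-80/\gamma^2}(1+R(g))\le\gamma(1+R(g)).
\]
Adding the two contributions completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{the:main}}
Feasibility follows from $\bm1^\top\bW_k=\bm0^\top$. For \eqref{eq:main}, we analyze one sweep. Lemma~\ref{lem:net} bounds the averaging error, and Lemma~\ref{lem:load} bounds the disturbance felt by the agents in $\cH$. The other agents may move the price, but Lemma~\ref{lem:quiet} shows that they lower their own cost when they do. Lemma~\ref{lem:sweep} shows that this decrease pays for the disturbance.

Condition on the past, on the starting point $\bt$ of the sweep, and on $\bv$. Define
\[
\bm\lambda=\frac1m\sum_i\nabla f_i(\bt_i),\qquad
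G_i(\bz)=f_i(\bt_i+\bz)-f_i(\bt_i)-\bm\lambda^\top\bz,\qquad
g_i=(G_i)_{\bv}.
\]
Let $R_i=R(g_i)$ and $Q=m+\sum_iR_i$. Let $d_i$ be the absolute value of a global minimizer of $g_i$. By Proposition~\ref{pro:regret}~i), $\sum_id_i^2\le2\kappa Q$. Put $q=|\cH|/m\in[q_0,2q_0]$. We take $c_0\le1/8$, so that $\kappa^2q\le1/4$.

During the sweep, agent $i$ holds $\bt_i+y_i^k\bv$, where $\by^0=\bm0$ and $\sum_iy_i^k=0$. The change in $F$ is therefore $\sum_ig_i(y_i^k)$. Let $p_i^k=g_i'(y_i^k)$, so that $\bar p^0=0$. The centers $\bx^k=\by^k-\bP\mathbf a^k$ satisfy $\bx^0=\bm0$, $\bx^T=\by^T$ and
\begin{equation}\label{eq:center}
\bx^{k+1}=\bx^k-\alpha\big(\bP(\bp^k+\mathbf c)+\bm\xi^k\big),\qquad
\bm\xi^k=(\bW_k-\bP)(\bp^k+\bm\nu^k).
\end{equation}

\begin{lemma}\label{lem:net}
On every outcome, $\|\bx^k\|\le5\kappa\sqrt Q$ for all $k$, and $\sum_{k<T}\|\bm\xi^k\|^2\le q^2Q$.
\end{lemma}
\begin{proof}
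Apply \eqref{eq:lin} to each $g_i$, with $z=0$ and $|(\bP\mathbf a^k)_i|\le2$. This gives $\bp^k+\mathbf c=\bm\Sigma_k\bx^k+\mathbf b^k$, where $\bm\Sigma_k$ is diagonal with entries in $[1/\kappa,1]$ and
\[
\|\mathbf b^k\|\le\|\bp^0\|+3\sqrt m\le\Big(2\sum_iR_i\Big)^{1/2}+3\sqrt m\le4\sqrt Q .
\]
The choice of $\tau$ ensures that $\|\bW_k-\bP\|\le q\alpha/(3\sqrt T)$. Suppose that $\|\bx^k\|\le5\kappa\sqrt Q$. Then
\[
\|\bp^k+\bm\nu^k\|\le(5\kappa+4+2/\alpha)\sqrt Q\le3\sqrt Q/\alpha,
\]
so $\|\bm\xi^k\|\le q\sqrt{Q/T}$. Since $\bP\bx^k=\bx^k$, \eqref{eq:center} gives
\[
\|\bx^{k+1}\|\le(1-\alpha/\kappa)\|\bx^k\|+5\alpha\sqrt Q\le5\kappa\sqrt Q.
\]
Both claims follow by induction.
\end{proof}

Let $\cC$ be the complement of $\cH$, and let $\bP_{\cC}$ be the centering projection on $\R^{\cC}$. Write
\[
\by^k_{\cC}=\bz^k+s^k\bm1,\qquad \bz^k=\bP_{\cC}\by^k_{\cC},\qquad
s^k=-\frac1{|\cC|}\sum_{i\in\cH}y_i^k .
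\]
Thus $s^k$ is the load imposed by $\cH$, and $\bz^k$ records the trade within $\cC$. Define
\[
M=\frac1m\sum_{i\in\cH}\max_k|y_i^k|,\qquad
A=\frac1m\sum_{i\in\cH}d_i,\qquad
V=\frac1\alpha\sum_{k<T}\|\bz^{k+1}-\bz^k\|^2,\qquad
\Lambda=\sqrt{\frac{tV}m}.
\]
These random variables are bounded, by Lemma~\ref{lem:net}. The Cauchy--Schwarz inequality gives $\|\bz^k\|^2\le tV$. Hence
\begin{equation}\label{eq:price}
|s^k|\le2M,\qquad
\sum_{i\in\cC}|y_i^k|\le m(M+\Lambda),\qquad
|\bar p^k|\le\frac1m\sum_i|y_i^k|\le2M+\Lambda .
\end{equation}

\begin{lemma}\label{lem:load}
For $i\in\cH$, the sequence $x_i^k$ satisfies \eqref{eq:scalar} with $g=g_i$ and some disturbances $\eta_i^k$. With $\eta_i=\max_k|\eta_i^k|$,
\[
m\,\E[A^2+M^2]\le C\kappa^2q^2(Q+t\,\E V),\qquad
\E\sum_{i\in\cH}\eta_i^2\le C(q^2Q+qt\,\E V).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:center}, the disturbance is
\[
\eta_i^k=g_i'(x_i^k+a_i^k-\bar a^k)-g_i'(x_i^k+a_i^k)-\bar c-\bar p^k+\xi_i^k .
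\]
Let $\xi_i=\max_k|\xi_i^k|$, so that $\sum_i\xi_i^2\le q^2Q$. Since $|\bar a^k|\le q$ and $|\bar c|\le q$, \eqref{eq:price} gives
\begin{equation}\label{eq:eta}
\eta_i\le2q+2M+\Lambda+\xi_i .
\end{equation}
By Lemma~\ref{lem:confine}, $|y_i^k|\le|x_i^k|+2\le2d_i+4\kappa+\kappa\eta_i$. Summing over $\cH$ yields
\[
M\le2A+4\kappa q+\kappa q(2q+2M+\Lambda)+\kappa q\sqrt{Q/m}.
\]
As $2\kappa q\le1/2$ and $Q\ge m$, it follows that
\[
M\le4A+12\kappa q\sqrt{Q/m}+2\kappa q\Lambda .
\]
Each agent belongs to $\cH$ with probability $q$. Therefore,
\[
m\,\E A^2\le q\,\E\sum_{i\in\cH}d_i^2\le2\kappa q^2Q ,
\]
and the first bound follows. From \eqref{eq:eta},
\[
\sum_{i\in\cH}\eta_i^2\le4\big(4q^3m+4qmM^2+qtV+q^2Q\big).
\]
The second bound now follows from the first and from $\kappa^2q\le1$.
\end{proof}

\begin{lemma}\label{lem:quiet}
On every outcome,
\[
\sum_{i\in\cC}g_i(y_i^T)\le-\frac V4+17tmM^2+mA^2+2q^2Q .
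\]
\end{lemma}
\begin{proof}
Let $\Gamma(\bz)=\sum_{i\in\cC}g_i(z_i)$. The noise vanishes on $\cC$, and $\bP_{\cC}$ removes constants. Hence \eqref{eq:center} gives
\[
\bz^{k+1}=\bz^k-\alpha\bP_{\cC}\big(\nabla\Gamma(\bz^k)+\bm\zeta^k\big),\qquad
\|\bm\zeta^k\|\le2\sqrt m\,M+\|\bm\xi^k\|,
\]
where $\bm\zeta^k=\bp_{\cC}^k-\nabla\Gamma(\bz^k)+\bm\xi_{\cC}^k$. Let $\bm\delta=\bz^{k+1}-\bz^k$. By the descent lemma, Young's inequality and $\alpha\le1/2$,
\[
\Gamma(\bz^{k+1})-\Gamma(\bz^k)
\le-\frac{\|\bm\delta\|^2}\alpha-\bm\delta^\top\bm\zeta^k+\frac{\|\bm\delta\|^2}2
\le-\frac{\|\bm\delta\|^2}{2\alpha}+\alpha\|\bm\zeta^k\|^2 .
\]
Summing and using $\Gamma(\bm0)=0$, we obtain $\Gamma(\bz^T)\le-V/2+8tmM^2+2q^2Q$.

It remains to restore the shift $s^T$. Since $\bar p^0=0$ and $|p_i^0|\le d_i$, \eqref{eq:price} gives $|\sum_{i\in\cC}p_i^T|\le m(A+M+\Lambda)$. By smoothness at $\by_{\cC}^T$,
\[
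\Gamma(\by_{\cC}^T)\le\Gamma(\bz^T)+2mM(A+M+\Lambda)+2mM^2 .
\]
The claim follows from $2MA\le M^2+A^2$, $2mM\Lambda\le V/4+4tmM^2$ and $t\ge1$.
\end{proof}

\begin{lemma}\label{lem:sweep}
If $c_0$ is sufficiently small, then $\E\sum_ig_i(y_i^T)\le-\frac q2\sum_iR_i+9q\gamma m$.
\end{lemma}
\begin{proof}
Conditionally on $\cH$, apply Proposition~\ref{pro:scalar} to each $i\in\cH$. Since $\min g_i=-R_i$,
\[
\E\sum_{i\in\cH}g_i(y_i^T)\le-q(1-\gamma)\sum_iR_i+8q\gamma m+100\kappa^2\gamma^{-4}\,\E\sum_{i\in\cH}\eta_i^2 .
\]
Adding the bound of Lemma~\ref{lem:quiet} and using Lemma~\ref{lem:load}, we get
\begin{align*}
\E\sum_ig_i(y_i^T)\le{}&-q(1-\gamma)\sum_iR_i+8q\gamma m+C\kappa^2q^2(t+\gamma^{-4})Q\\
&-\big(\tfrac14-C\kappa^2q^2t^2-C\kappa^2qt\gamma^{-4}\big)\E V .
\end{align*}
By \eqref{eq:t} and $q\le2c_0\gamma^6/\kappa^3$, we have $\kappa^2qt\le322c_0\gamma^4$ and $\kappa^2q\gamma^{-4}\le2c_0\gamma^2$. For a small universal $c_0$, the last line is therefore nonpositive, and the term containing $Q$ is at most $q\gamma Q$. The result follows because $Q=m+\sum_iR_i$ and $\gamma\le1/4$.
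\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:main}]
Both $\bt$ and $\bt^\star$ are feasible, so
\[
\sum_iR(G_i)\ge-\sum_iG_i(\bt_i^\star-\bt_i)=\Delta(\bt).
\]
Let $\bt^+$ be the point at the end of the sweep. Average the bound of Lemma~\ref{lem:sweep} over $\bv$, and apply Proposition~\ref{pro:regret}~ii). Since $9\gamma=\omega\epsilon/2$,
\[
\E\Delta(\bt^+)\le\Delta(\bt)-\frac{q\omega}2\big(\Delta(\bt)-\epsilon m\big)+9q\gamma m
=\Big(1-\frac{q\omega}2\Big)\Delta(\bt)+q\omega\epsilon m .
\]
Iterating over the sweeps and using $q\ge q_0$ proves \eqref{eq:main}.
\end{proof}

\subsection{Proof of Theorem~\ref{the:single}}
\begin{proof}
Feasibility holds because $\bm1^\top\mathbf u=0$. For a sweep that starts at $\bt$, define
\[
\Psi_i(\bz)=\frac12f_i(\bt_i+\bz)+\frac12\sum_{j\ne i}f_j\Big(\bt_j-\frac{\bz}{m-1}\Big).
\]
The gradient of the sum over $j$ has Lipschitz constant $1/(m-1)\le1/(4\kappa)$, so $\Psi_i\in\cF_n(4\kappa)$. The update \eqref{eq:single} is the iteration of Remark~\ref{rem:gd} for $(\Psi_i)_{\bv}$. Propositions~\ref{pro:scalar} and~\ref{pro:regret}~ii) give
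\begin{equation}\label{eq:one}
\E F(\bt^+)-F(\bt)\le-\frac1m\sum_i\E R\big((\Psi_i)_{\bv}\big)+16\gamma
\le-\frac\omega m\sum_iR(\Psi_i)+2\omega\epsilon .
\end{equation}

Let $\by=\bt^\star-\bt$, so that $\sum_i\by_i=\bm0$. Applying the descent lemma to the terms $j\ne i$ yields
\[
2\sum_i\big(\Psi_i(\by_i)-\Psi_i(\bm0)\big)
\le-\Delta(\bt)+\frac{\nabla F(\bt)^\top\by+\|\by\|^2/2}{m-1}
\le-\Delta(\bt)+\frac{\|\by\|^2}{m-1}.
\]
The last step uses $\nabla F(\bt)^\top\by\le-\Delta(\bt)+\|\by\|^2/2$.

On a unit-speed ray from $\bt_i^\star$, the derivative of $f_i$ at distance $s$ exceeds its initial value by at least $s/\kappa$ if $s\ge1$, and by at least $s/\kappa-2s$ otherwise. Integrating, summing over $i$, and using $\nabla F(\bt^\star)^\top\by=0$, we obtain $\Delta(\bt)\ge\|\by\|^2/(2\kappa)-m$. Since $m-1\ge4\kappa$,
\[
2\sum_iR(\Psi_i)\ge\Delta(\bt)-\frac{2\kappa(\Delta(\bt)+m)}{m-1}\ge\frac{\Delta(\bt)}2-3\kappa .
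\]
Substitution in \eqref{eq:one} gives
\[
\E\Delta(\bt^+)\le\Delta(\bt)-\frac{\omega}{4m}\big(\Delta(\bt)-6\kappa-8\epsilon m\big),
\]
and iterating completes the proof.
\end{proof}

\section{Examples}\label{sec:ex}
The examples in this section are analytic and use the original units.

\subsection{Smart Grid and Portfolio Costs}
Suppose that each $f_i$ is the sum of a $2\mu$-strongly convex function and a function whose gradient has norm at most $G$. Then Assumption~\ref{ass:far} holds with $D=2G/\mu$.

The smart grid costs $f_i(\theta)=a_i\theta^2-b_i\ln(1+\theta^2)$ of \cite{qinpu} have this form, with $\mu=\min_ia_i$, $G=\max_ib_i$ and $L=2\max_i(a_i+b_i)$. So do the portfolio costs of that paper when the covariance matrices are positive definite, and quadratic generation costs with a smooth periodic ripple. If the coefficients stay in fixed compact ranges, all constants are independent of $m$. Theorem~\ref{the:main} then gives a gap per agent that tends to zero as the network grows.

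\subsection{The Shape of the Noise}
Differencing the noise does not by itself explain the result. Let $g(y)=y^2/2-\psi((y-1)/\ell)$, where $\psi$ is a smooth bump supported in $[-1,1]$ with $0\le\psi\le\psi(0)=1$. For small $\ell$, the global minimum lies in the narrow well near $1$.

Let $\phi_w$ be the centered Gaussian density with standard deviation $w$. Since $\sup_w|\phi_w'(z)|\le Cz^{-2}$, we have $|(g'*\phi_w)(x)-x|\le C\ell$ for all $|x|\le1/2$ and all $w$. For a small fixed $\ell$, the averaged Gaussian flow started at $0$ therefore never leaves $[-1/2,1/2]$, under any schedule of widths. A wide Gaussian window detects the well through its area. The edge of a uniform window detects its depth.

\section{Conclusions and Discussion}
A perturbation chosen without knowledge of the individual costs can take \textbf{LGD} out of local minima as well as saddle points. For a fixed number of resources, it brings the last iterate close to the global optimum in polynomial time and keeps every iterate feasible. Uniform noise turns gradients into comparisons of values, and perturbing few agents at a time keeps the price steady enough for these comparisons to be valid.

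The results concern what a noisy gradient iteration can achieve. Our exponents and constants are large, and we do not claim to be faster or more accurate than methods that solve global subproblems \cite{udell,wang,bonnans,dubois}. Proposition~\ref{pro:white} covers constant variance, as used in \cite{qinpu}, but not annealing schedules.

Three questions remain open. First, can one averaging round per step suffice on a sparse graph, where a perturbed agent may push a neighbor out of its well? Second, is the restriction to one bundle per sweep necessary when $n\ge2$? Third, can the method be extended to hard capacity limits, which a uniform window may cross?

\end{document}
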